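# Semi-infinite Nonconvex Min-Max Optimization without Concavity: Optimal Deterministic and Randomized Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent complexity bounds for nonconvex semi-infinite min-max problems require concavity or a Polyak–Łojasiewicz (PL) inequality in the maximization variables. We remove this requirement and determine the number of first-order oracle calls needed to find an $\epsilon$-KKT point. The index sets have a fixed dimension $\ell$, and the decision variable has arbitrary dimension. Under a Łojasiewicz condition with exponent $1/2$ on the infeasibility, the deterministic complexity is $\Theta(\epsilon^{-(\ell+4)/2})$. Hence no deterministic adaptive discretization improves on the worst-case order of a uniform grid. The randomized complexity is polynomially smaller: it is $\tilde\Theta(\epsilon^{-9/4})$ for $\ell=1$ and $\tilde\Theta(\epsilon^{-(\ell+3)/2})$ for $\ell\ge2$. The lower bounds apply to arbitrary algorithms, and the upper bounds extend to every Łojasiewicz exponent in $[1/2,1)$.

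## 1 Introduction

Safety and robustness requirements often have to hold over a continuum of scenarios. This leads to the problem

$$\min_{x\in\mathbb R^n}\ \max_{y\in Y}\ \phi(x,y)\quad\text{s.t.}\quad \psi(x,w)\le0\quad\forall w\in W,\tag{1}$$

where $\phi$ and $\psi$ are smooth and may be nonconvex in $x$. We write $f(x)=\max_{y\in Y}\phi(x,y)$ and $g(x)=\max_{w\in W}\psi(x,w)$.

Melcher et al. [1] gave non-asymptotic guarantees for (1) when the inner problems are strongly concave or PL. In that case $g$ is a single smooth constraint that can be evaluated by gradient ascent. Classical semi-infinite programming (SIP) has no such structure [3]. The constraint can have many local maxima in $w$, and a new one can become active anywhere in $W$ as $x$ moves.

Two costs then arise. Nonconvex minimization takes about $\epsilon^{-2}$ steps [9], and one global maximization over an $\ell$-dimensional set takes about $\epsilon^{-\ell/2}$ evaluations [8]. Searching the whole index set at every step costs their product, while these known lower bounds give only their sum. We determine how much of the repeated search is necessary.

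### 1.1 Literature Review

**Semi-infinite programming.** Discretization and exchange methods are the standard tools [3, 4], and the error of a grid is well understood [5]. Adaptive discretization for global optimization is studied in [6], and first-order methods for convex SIP in [7]. For (1) with Łojasiewicz exponent $1/2$, the bound stated in [1] is $O(\epsilon^{-3})$ iterations. The sequel [2] allows merely concave inner problems and uses $\tilde O(\epsilon^{-6})$ gradient evaluations for a Moreau-envelope criterion. Neither covers general nonconcave inner problems.

**Min-max optimization.** Without concavity, stationarity of $f$ has been studied with a maximization oracle [11] and for small maximization domains [12]. First-order equilibria require exponentially many queries in high dimension [13]. Here the index dimension is fixed, and all evaluations used for maximization are counted.

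**Finite maxima and finite sums.** Linearization methods treat a finite maximum of smooth functions in $O(\epsilon^{-2})$ full evaluations [10]. The closest work in technique is by Carmon et al. [14]. They minimize a maximum of *convex* functions by sampling from softmax weights inside small balls, and their lower bound assigns the links of a chain to random components. For finite sums, Woodworth and Srebro [15] separate deterministic from randomized methods in the convex case. A nonconvex sum of $m$ terms has randomized complexity $\Theta(m+\sqrt m\,\epsilon^{-2})$ [16, 17]. Lower bounds for sums do not transfer directly to (1), because a KKT certificate chooses its own weights.

### 1.2 Applications

**Requirements over time or frequency.** Collision avoidance along a trajectory and bounds on a frequency response have $\ell=1$. Such constraints typically have several peaks.

**Robustness to geometric transformations.** Bounding the loss of a model over all rotations and translations of an image gives $\ell=3$. The loss is nonconcave in the transformation, and $n$ is large.

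**Contributions.** For Łojasiewicz exponent $1/2$, we prove that the complexity of finding an $\epsilon$-KKT point is $\epsilon^{-e}$ with the following exponents.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | any $\ell\ge2$ |
|---|---|---|---|---|
| Deterministic (tight up to constants) | $5/2$ | $3$ | $7/2$ | $(\ell+4)/2$ |
| Randomized (tight up to logarithms) | $9/4$ | $5/2$ | $3$ | $(\ell+3)/2$ |

The deterministic upper bound uses classical ideas. To our knowledge, the randomized upper bound and the matching lower bounds are new. All the bounds also hold for nonconvex-nonconcave min-max problems without constraints.

## 2 Preliminaries

**Notation.** We take $Y=W=[0,1]^\ell$ with $\ell\ge1$, and write $[r]_+=\max\{r,0\}$. A *mixture* is a finitely supported probability measure. For mixtures $\pi$ on $Y$ and $\nu$ on $W$, let $\phi_\pi(x)=\int\phi(x,y)\,d\pi(y)$ and $\psi_\nu(x)=\int\psi(x,w)\,d\nu(w)$.

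An *oracle call* returns the value and gradient of $\phi$ or $\psi$ at one point. Hidden constants may depend on $\ell$ and on the constants in the assumptions, but not on $n$. Tildes hide powers of $\log(1/\epsilon)$.

**Assumption 2.1.** For some $L\ge1$, the gradients $\nabla\phi$ and $\nabla\psi$ are $L$-Lipschitz jointly in both arguments, and $\|\nabla_x\phi\|,\|\nabla_x\psi\|\le L$. Moreover, $f(0)+[g(0)]_+-\inf f\le\Delta$.

**Definition 2.1.** A point $x$ is an *$(\epsilon,\delta)$-KKT point* if there are $\lambda\ge0$ and mixtures $\pi,\nu$ such that

$$\|\nabla\phi_\pi(x)+\lambda\nabla\psi_\nu(x)\|\le\epsilon,\qquad g(x)\le\delta,\qquad\lambda|g(x)|\le\delta,$$

$$f(x)-\phi_\pi(x)+\lambda\big(g(x)-\psi_\nu(x)\big)\le\delta.\tag{2}$$

It is an *$\epsilon$-KKT point* if this holds with $\delta=\epsilon$.

For $\epsilon=\delta=0$ these are the usual KKT conditions of SIP. The first three conditions correspond to those of [1], where exact maximizers are used. Condition (2) relaxes this to nearly active indices.

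We allow any $\delta\in[\epsilon^2,\epsilon]$. At $\delta=\epsilon^2$, the Lagrangian $\mathcal L=f+\lambda g$ satisfies

$$\mathcal L(x+d)\ge\mathcal L(x)-\epsilon^2-\epsilon\|d\|-\tfrac12(1+\lambda)L\|d\|^2\quad\text{for all }d.$$

For bounded $\lambda$, its Moreau envelope then has gradient $O(\epsilon)$ at $x$, which is the stationarity criterion of [2].

### 2.1 Regularity Assumption and Connection to Existing Literature

The regularity condition of [1] is $\psi(x,w)^{2\theta-1}\le\mu\|\nabla_x\psi(x,w)\|$ whenever $\psi(x,w)>0$. By itself it does not imply feasibility. For example, $\psi(x,w)=1+x_1\cos(\pi w)+x_2\sin(\pi w)$ has unit gradients in $x$, yet $\psi(x,0)+\psi(x,1)=2$. We therefore impose the inequality on nearly maximizing mixtures.

**Assumption 2.2.** There are $\mu>0$ and $\theta\in[1/2,1)$ such that

$$\min\{1,\psi_\nu(x)\}^{2\theta-1}\le\mu\|\nabla\psi_\nu(x)\|\qquad\text{whenever }\psi_\nu(x)\ge g(x)/2>0.$$

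If $\psi$ is affine in $w$, this follows from the condition of [1]. For $\theta=1/2$ it is a uniform extended Mangasarian–Fromovitz condition.

## 3 Proposed Approach

We reduce (1) to finite maxima. Given smooth functions $h_1,\dots,h_m$, let $h=\max_jh_j$, and let $h_\omega=\sum_j\omega_jh_j$ for $\omega$ in the unit simplex. Call $x$ *$(\epsilon,\delta)$-stationary* if some $\omega$ satisfies

$$\|\nabla h_\omega(x)\|\le\epsilon,\qquad h(x)-h_\omega(x)\le\delta.$$

A *query* returns $h_j(x)$ and $\nabla h_j(x)$ for one $j$. A *sweep* queries all $j$ at one point. One sweep decides stationarity and yields $\omega$.

**Algorithm 1 (penalty loop).** Start at $x=0$. For $\Lambda=1,2,4,\dots$:

1. Take uniform grids on $Y$ and $W$ with mesh $1/\lceil(100\ell L\Lambda/\delta)^{1/2}\rceil$. Form the following functions of $(x,s)\in\mathbb R^{n+1}$, with $y,w$ ranging over the grids:
$$s,\qquad2\phi(x,y)-s,\qquad s+\Lambda\psi(x,w).\tag{3}$$
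2. Choose $s$ to minimize their maximum at the current $x$. Divide the functions by $3L\Lambda$. Starting at $(x,s)$, use an inner solver to find a stationary point with tolerances $(\epsilon,\delta)/(300L\Lambda)$, and update $x$.
3. If $\Lambda\psi(x,w)\le\delta/2$ on the whole grid, return $x$.

When discussing the inner solvers, we write $x$ for their variable and $(\epsilon,\delta)$ for their tolerances. These still satisfy $\epsilon^2\le\delta\le\epsilon$. The scaled family has two properties.

- **(F1)** Each $\nabla h_j$ is 1-Lipschitz and has norm at most 1, and $m=\Theta(\delta^{-\ell/2})$.
- **(F2)** For each $r\in(0,1]$, the indices split into $O(r^{-\ell})$ groups within which $\|\nabla h_i(x)-\nabla h_j(x)\|\le r$ for all $x$.

Property (F2) follows by cutting $Y$ and $W$ into cubes of diameter at most $r$.

**Deterministic solver.** Sweep at $x$, and stop if $x$ is stationary. Otherwise find $u$ with $\|u\|\le1$ and

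$$\langle\nabla h_j(x),u\rangle\le-\epsilon+\epsilon\,(h(x)-h_j(x))/\delta\quad\text{for all }j.\tag{4}$$

Move to $x+\epsilon u$ and repeat.

**Randomized solver.** This solver travels up to a distance $R$ between sweeps. It measures progress by the softmax $h^\tau=\tau\log\sum_je^{h_j/\tau}$. Set

$$\tau=\frac{\delta}{32\log(m/\epsilon)},\qquad R=\min\Big\{\frac{\sqrt\tau}{80},\ \epsilon\sqrt m\Big\},\qquad\bar R=\frac{\tau}{6400R}\ge R.$$

If $R<\epsilon$, use the deterministic solver. Otherwise let $K$ be the least power of two with $K\ge32R/\epsilon$. Define the step length $t_0=R/K$ and the scales $\mathcal T=\{t_0,2t_0,4t_0,\dots,R\}$. For $t\in\mathcal T$ and a sufficiently large constant $C_\ell$, put

$$d_\ell=\frac{2\ell}{\ell+2},\qquad\beta_t=\frac{\epsilon\bar R}{|\mathcal T|\,t^2},\qquad N_t=\Big\lceil\frac{C_\ell\,t^{-d_\ell}\log(m/\epsilon)}{\beta_t}\Big\rceil.$$

An epoch begins with a sweep at a base point $x_0$, which gives $a_j=\nabla h_j(x_0)$ and $G_j=h(x_0)-h_j(x_0)$. Let $I=\{j:G_j\le\delta/4\}$. The symbols $\mathsf E$ and $\mathsf P$ refer to the distribution on $I$ with weights proportional to $e^{-G_j/\tau}$. All samples are drawn independently from this distribution. Define the allowed directions and the truncated slopes by

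$$\mathcal U=\{u:\ \|u\|\le1,\ \ \langle a_j,u\rangle\le R+2\epsilon G_j/\delta\ \text{ for all }j\},$$

$$\sigma_j(x,u)=\max\{\langle a_j,u\rangle,-2R\}+\langle\nabla h_j(x)-a_j,u\rangle.$$

**Algorithm 2 (one epoch).** Set $\hat n_0=0$. For $k=0,\dots,K-1$:

1. For each $t\in\mathcal T$ such that $t/t_0$ divides $k$, set $\bar x_t=x_k$. Draw a new sample $B_t$ of $N_t$ indices and query them at $\bar x_t$.
2. Let $q_t(u)$ be the fraction of $j\in B_t$ with $|\sigma_j(\bar x_t,u)|>3t$. Put
$$\hat M_k(u)=\mathsf E\max\{\langle a_j,u\rangle,-2R\}+\langle\hat n_k,u\rangle,\qquad\hat V_k(u)=\sum_{t\in\mathcal T}t^2q_t(u).$$
3. Find $u_k\in\mathcal U$ satisfying the following test, and leave the loop if there is none:
$$\hat M_k(u_k)+\hat V_k(u_k)/(32\bar R)\le-\epsilon/4.\tag{5}$$
4. Set $x_{k+1}=x_k+t_0u_k$. Obtain $\hat n_{k+1}$ by adding to $\hat n_k$ the average of $\nabla h_j(x_{k+1})-\nabla h_j(x_k)$ over $K$ new samples.

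Sweep at the last point reached, and output it if it is stationary. Otherwise start the next epoch from that point if it has a smaller $h^\tau$ than $x_0$, and from $x_0$ if not.

**Remark 3.1.** The linear models at $x_0$ have error of order $R^2$, which can far exceed the desired progress $\epsilon R$. The softmax, however, can be controlled through two statistics of the slopes. Their mean is needed to accuracy $O(\epsilon)$, and we track it with the recursive estimator of [20, 16]. Their second moment is needed only up to a constant factor. A slope of size $t$ can be detected from gradients computed a distance $t$ away, so the sample at scale $t$ is reused over that distance.

Sampling from softmax weights fixed at the center of a ball is due to [14]. There the radius is of order $\tau$, whereas here it reaches order $\sqrt\tau$.

## 4 Convergence Analysis

A deterministic step costs $m$ queries and lowers $h$ by $\epsilon^2/2$. A randomized epoch costs $\tilde O(m)$ queries. With probability at least $1/2$, it either finds a stationary point or lowers $h^\tau$ by $\epsilon R/32$. These estimates lead to the following result.

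**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold, $0<\epsilon\le1/2$, and $\epsilon^2\le\delta\le\epsilon$. With either solver, Algorithm 1 returns an $(\epsilon,\delta)$-KKT point with probability one. For $\theta=1/2$:*

**(I)** *The deterministic version makes $O(\epsilon^{-2}\delta^{-\ell/2})$ oracle calls.*

**(II)** *The randomized version makes $\tilde O(\epsilon^{-1}\delta^{-(\ell+1)/2})$ calls in expectation if $\ell\ge2$, and $\tilde O(\epsilon^{-9/4})$ if $\ell=1$ and $\delta=\epsilon$.*

*For general $\theta$ and $\delta=\epsilon$, each resulting power $\epsilon^{-e}$ is replaced by $\epsilon^{-1-(e-1)/(2-2\theta)}$.*

*Proof.* See Section A.4. ∎

The next theorem shows that the bounds for $\theta=1/2$ are optimal.

**Theorem 4.2.** *Fix $\ell\ge1$, $L=2$, $\Delta=4$, $\mu=1$ and $\theta=1/2$. For all sufficiently small $\epsilon$ and all $\delta\in[\epsilon^2,\epsilon]$, there is a dimension $n$ in which finding an $(\epsilon,\delta)$-KKT point has the following worst-case cost under Assumptions 2.1 and 2.2.*

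**(I)** *Every deterministic algorithm needs $\Omega(\epsilon^{-2}\delta^{-\ell/2})$ oracle calls.*

**(II)** *Every randomized algorithm that succeeds with probability at least $1/2$ needs $\Omega(\epsilon^{-1}\delta^{-(\ell+1)/2})$ calls in expectation. If $\ell=1$ and $\delta=\epsilon$, it needs $\Omega(\epsilon^{-9/4})$.*

*The bounds hold even if only $x$ is required as output. They hold both on the subclass with $\psi\equiv-1$ and on the subclass where $\phi$ does not depend on $y$.*

*Proof.* See Sections A.5–A.7. ∎

**Remark 4.1.**

**(i) Adaptive discretization.** Part (I) of Theorem 4.2 covers every deterministic exchange or adaptive-grid method, once its search for violated constraints is counted.

**(ii) Value of randomization.** For $\ell\ge2$, the saving is $\sqrt\delta/\epsilon$ up to logarithms. It equals $\epsilon^{-1/2}$ at $\delta=\epsilon$. It disappears at $\delta=\epsilon^2$, where both complexities are $\Theta(\epsilon^{-\ell-2})$ for every $\ell\ge1$.

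**(iii) Limitations.** We do not prove optimality for $\theta>1/2$, or determine the randomized rate for $\ell=1$ and intermediate $\delta$. We count only oracle calls. Problem (5) needs no further calls, but it is nonconvex, and we make no claim about its arithmetic cost.

## References

[1] C. Melcher et al. Semi-infinite nonconvex constrained min-max optimization. arXiv:2510.12007, 2025.

[2] C. Melcher et al. Max-structured nonsmooth nonconvex semi-infinite optimization. arXiv:2612.33808, 2026.

[3] R. Hettich, K. Kortanek. Semi-infinite programming: theory, methods, and applications. *SIAM Review*, 1993.

[4] J. Blankenship, J. Falk. Infinitely constrained optimization problems. *J. Optim. Theory Appl.*, 1976.

[5] G. Still. Discretization in semi-infinite programming: the rate of convergence. *Math. Program.*, 2001.

[6] E. Turan, J. Jäschke, R. Kannan. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219.

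[7] Y. Yao, Q. Lin, T. Yang. Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993.

[8] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[10] C. Cartis, N. Gould, P. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 2011.

[11] C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[12] D. Ostrovskii, B. Barazandeh, M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950.

[13] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

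[14] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[16] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[17] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[18] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[19] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

[20] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

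## A Technical Appendices

### A.1 Analysis of the maximization variables

Consider a grid of mesh $\zeta$. Rounding the coordinates of $w$ at random gives a grid point $\hat w$ with mean $w$ and $\mathbb E\|\hat w-w\|^2\le\ell\zeta^2/4$. By smoothness, the maximum of $\psi(x,\cdot)$ over the grid is at least $g(x)-L\ell\zeta^2/8$. The same holds for $\phi$ and $f$. Hence the maximum of the functions (3) lies in $[P_\Lambda-\delta/100,\,P_\Lambda]$, where

$$P_\Lambda(x,s)=\max\{2f(x)-s,\ s+\Lambda[g(x)]_+\}.$$

**Lemma A.1.** *Let $x$ be produced by step 2 of Algorithm 1. If the test in step 3 holds, then $x$ is an $(\epsilon,\delta)$-KKT point. Otherwise*

$$\Lambda g(x)>\delta/2\qquad\text{and}\qquad\min\{1,g(x)/2\}^{2\theta-1}\le3\mu L/\Lambda.\tag{6}$$

*Proof.* Let $\omega_0,\omega_Y,\omega_W$ be the total weights that the stationarity certificate gives to the three types of function in (3). Let $\pi,\nu$ be the normalized weights on the two grids, with $\nu$ arbitrary if $\omega_W=0$.

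The derivative in $s$ gives $\omega_Y\in[0.49,0.51]$. The derivative in $x$ and the condition on values give

$$\|2\omega_Y\nabla\phi_\pi+\Lambda\omega_W\nabla\psi_\nu\|\le\epsilon/100,$$

$$2\omega_Y(f-\phi_\pi)+\Lambda\omega_W([g]_+-\psi_\nu)+\Lambda\omega_0[g]_+\le\delta/50.$$

Set $\lambda=\Lambda\omega_W/(2\omega_Y)\le\Lambda$. The gradient condition and (2) follow. If $g\le0$, then also $\lambda|g|\le-\lambda\psi_\nu\le\delta$. If $g>0$ and the test holds, then $\Lambda g\le\delta$, which gives the two remaining conditions.

If the test fails, then $\Lambda g>\delta/2$. The second inequality gives $\omega_0\le0.04$, hence $\omega_W\ge0.45$, and hence $\psi_\nu\ge g/2$. The first gives $\|\nabla\psi_\nu\|\le3L/\Lambda$. Assumption 2.2 now yields (6). ∎

### A.2 Required lemmas

Sections A.2 and A.3 use the notation of the inner solvers.

**Lemma A.2.** *Let $v_j$ be vectors and let $G_j\ge0$. Suppose that no $\omega$ in the simplex has both $\|\sum_j\omega_jv_j\|\le\epsilon$ and $\sum_j\omega_jG_j\le\delta$. Then some $u$ with $\|u\|\le1$ satisfies $\langle v_j,u\rangle\le-\epsilon+\epsilon G_j/\delta$ for all $j$.*

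*Proof.* By the minimax theorem,

$$\min_{\|u\|\le1}\max_j\Big(\langle v_j,u\rangle-\frac\epsilon\delta G_j\Big)=-\min_\omega\Big(\Big\|\sum_j\omega_jv_j\Big\|+\frac\epsilon\delta\sum_j\omega_jG_j\Big)\le-\epsilon.\qquad∎$$

The next proof uses the perceptron covering argument of [19].

**Lemma A.3.** *For every $x$ and $t\in(0,1]$, the set $\{(\langle\nabla h_j(x),u\rangle)_j:\|u\|\le1\}$ has a sup-norm $t$-net whose logarithmic size is $O(t^{-d_\ell}\log(2m/t))$.*

*Proof.* Apply (F2) with $r=t^{2/(\ell+2)}$, so that $r^{-\ell}=r^2/t^2=t^{-d_\ell}$. Write each gradient as the gradient of a group representative plus a remainder $b_j$, with $\|b_j\|\le r$. Rounding the inner products of $u$ with the representatives to accuracy $t/2$ contributes $O(r^{-\ell}\log(2/t))$ to the logarithmic size.

For the remainders, start at $v=0$. While some $j$ has $|\langle b_j,u-v\rangle|>t/2$, add $\pm tb_j/(2r^2)$ to $v$, using the sign of this inner product. Each update lowers $\|u-v\|^2$ by at least $t^2/(4r^2)$. There are thus at most $(2m+1)^{4r^2/t^2}$ possible final vectors $v$, and the final one approximates every $\langle b_j,u\rangle$ to within $t/2$. ∎

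Define $M_k(u)=\mathsf E\,\sigma_j(x_k,u)$ and $V_k(u)=\mathsf E\,\sigma_j(x_k,u)^2$. Since $\|x_k-x_0\|\le R$ and $\epsilon\le R$,

$$\langle\nabla h_j(x_k),u\rangle\le\sigma_j(x_k,u),\qquad|\sigma_j(x_k,u)|\le3R\qquad(j\in I,\ u\in\mathcal U).\tag{7}$$

**Lemma A.4.** *With probability at least $1/2$, the following hold at every step $k$ of an epoch and for all $u\in\mathcal U$:*

$$|\hat M_k-M_k|\le\epsilon/16,\qquad\hat V_k\le\tfrac83V_k+\epsilon\bar R,\qquad V_k\le200(\hat V_k+\epsilon\bar R).$$

*Proof.* The error $\hat n_k-\mathsf E[\nabla h_j(x_k)-a_j]$ is a martingale with at most $K$ increments, each of second moment at most $t_0^2/K$. By Doob's inequality, its norm stays at most $2t_0\le\epsilon/16$ with probability at least $3/4$. This gives the first estimate.

Condition on the history before a sample $B_t$ is drawn. We have

$$\sigma_j(\bar x_t,u)=\langle\nabla h_j(\bar x_t),u\rangle+[-2R-\langle a_j,u\rangle]_+.$$

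By Lemma A.3 and $t\ge\epsilon/64$, these vectors have a $(t/2)$-net of logarithmic size $O(t^{-d_\ell}\log(m/\epsilon))$.

For a fixed set of indices with probability $P$ and sample frequency $\hat P$, Chernoff's bounds give $\hat P\le2P+\beta_t$ and $P\le2\hat P+\beta_t$, except with probability $2e^{-N_t\beta_t/8}$. Apply this to the sets $\{j:|v_j|>2.5t\}$ and $\{j:|v_j|>3.5t\}$ for every net vector $v$. An epoch draws at most $2K=O(1/\epsilon)$ samples $B_t$. For large $C_\ell$, all these inequalities therefore hold together with probability at least $3/4$.

While $B_t$ is in use, $\|x_k-\bar x_t\|\le t$. So $\sigma_j=\sigma_j(x_k,u)$ is within $1.5t$ of the net vector associated with $u$. It follows that

$$q_t(u)\le2\mathsf P(|\sigma_j|>t)+\beta_t,\qquad\mathsf P(|\sigma_j|>5t)\le2q_t(u)+\beta_t.$$

For $|\sigma|\le3R$, the dyadic scales satisfy

$$\sum_tt^2\mathbf 1_{|\sigma|>t}\le\tfrac43\sigma^2,\qquad\sigma^2\le25t_0^2+100\sum_tt^2\mathbf 1_{|\sigma|>5t}.$$

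The other two estimates follow, because $\sum_tt^2\beta_t=\epsilon\bar R$ and $25t_0^2\le\epsilon\bar R$. ∎

### A.3 Proof of the one-epoch analysis

**Lemma A.5.** *Every point of an epoch satisfies $h(x_k)\le h(x_0)+\delta/16$. On the event of Lemma A.4, the epoch either ends at a stationary point, or takes $K$ steps and achieves $h^\tau(x_K)\le h^\tau(x_0)-\epsilon R/32$.*

*Proof.* **Step 1: bounds on values.** The definition of $\mathcal U$, smoothness, and $\epsilon R\le R^2\le\delta/6400$ give

$$h_j(x_k)-h_j(x_0)\le\tfrac32R^2+2\epsilon RG_j/\delta\le\delta/16+G_j/4.$$

This proves the first claim. It also shows that $h_j(x_k)\le h(x_0)-\delta/8$ for $j\notin I$.

**Step 2: test (5) is solvable unless $x_k$ is stationary.** Suppose $\omega$ has $\|\nabla h_\omega(x_k)\|\le\epsilon$ and $\sum_j\omega_jG_j\le\delta/2$. Then

$$h_\omega(x_k)\ge h_\omega(x_0)-\epsilon R-R^2/2\ge h(x_k)-\delta,$$

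so $x_k$ is stationary. If $x_k$ is not stationary, Lemma A.2 with $\delta/2$ therefore gives $u$ with $\|u\|\le1$ and

$$\langle\nabla h_j(x_k),u\rangle\le-\epsilon+2\epsilon G_j/\delta\quad\text{for all }j.$$

This $u$ belongs to $\mathcal U$. For $j\in I$ it satisfies $-3R\le\sigma_j(x_k,u)\le\max\{-\epsilon/2,-R\}=-\epsilon/2$. Thus $M_k(u)\le-\epsilon/2$ and $V_k(u)\le3\bar R|M_k(u)|$. By Lemma A.4, the left side of (5) is at most $\frac34M_k(u)+\frac3{32}\epsilon<-\epsilon/4$.

**Step 3: decrease of the softmax.** Suppose all $K$ steps are taken. Since $R/\tau=1/(6400\bar R)$, Lemma A.4 and (5) imply

$$M_k(u_k)+\frac R\tau V_k(u_k)\le-\frac\epsilon4+\frac\epsilon{16}+\frac\epsilon{32}=-\frac{5\epsilon}{32}.$$

Using (7) and $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathsf Ee^{R\sigma_j(x_k,u_k)/\tau}\le e^{-5\epsilon R/(32\tau)}$. For $j\in I$, smoothness and (7) also give

$$h_j(x_K)-h_j(x_0)\le\frac1K\sum_{k<K}R\,\sigma_j(x_k,u_k)+\frac{\epsilon R}{64}.$$

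By convexity of the exponential,

$$\mathsf E\,e^{(h_j(x_K)-h_j(x_0))/\tau}\le e^{-\epsilon R/(8\tau)}\le1-\frac{\epsilon R}{16\tau}.$$

This bounds the contribution of $I$ to $e^{(h^\tau(x_K)-h^\tau(x_0))/\tau}$. By Step 1, the other indices contribute at most $me^{-\delta/(8\tau)}\le\epsilon^4\le\epsilon R/(32\tau)$. Taking logarithms finishes the proof. ∎

### A.4 Proof of Theorem 4.1

**Cost of the inner solvers.** Let $\Delta_h$ be the initial value of $h$ minus $\inf h$.

In the deterministic solver, Lemma A.2 makes (4) solvable. Since $\epsilon^2\le\delta$,

$$h_j(x+\epsilon u)\le h_j(x)+\frac{\epsilon^2}\delta\big(h(x)-h_j(x)\big)-\frac{\epsilon^2}2\le h(x)-\frac{\epsilon^2}2.$$

The solver therefore uses $O(m(1+\Delta_h/\epsilon^2))$ queries.

An epoch of the randomized solver uses at most $2m+2K^2+\sum_t(R/t)N_t$ queries. Here $K\le64\sqrt m$ and

$$(R/t)N_t\le K+\tilde O\big(t^{1-d_\ell}R^2/(\epsilon\delta)\big).$$

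The last term is $\tilde O(m)$ in both cases of the theorem:

- If $\ell\ge2$, use $0\le d_\ell-1\le(\ell-2)/2$, $t\ge\delta/64$ and $R^2/(\epsilon\delta)\le1/\delta$.
- If $\ell=1$ and $\delta=\epsilon$, use $t^{1/3}\le1$ and $R^2\le m\epsilon^2$.

We have $h\le h^\tau\le h+\delta/32$, and $h^\tau$ never increases between base points. Lemmas A.4 and A.5 bound the expected total cost by

$$\tilde O\Big(m\Big(1+\frac{\Delta_h+\delta}{\epsilon R}\Big)\Big).$$

When $R<\epsilon$, the deterministic solver also meets this bound. Note that $R=\tilde\Theta(\sqrt\delta)$ for $\ell\ge2$, and $R=\Theta(\epsilon^{3/4})$ for $\ell=1$ and $\delta=\epsilon$. With either solver, the final value of $h$ exceeds the initial one by at most $\delta$.

**The penalty loop.** We return to the original tolerances. Correctness of the output follows from Lemma A.1.

If $\theta=1/2$, then (6) shows that the loop stops once $\Lambda>3\mu L$. If $\theta>1/2$, a failed test with $\Lambda>3\mu L$ implies

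$$\delta/2<\Lambda g(x)=O\big(\Lambda^{-(2-2\theta)/(2\theta-1)}\big).\tag{8}$$

In both cases $\Lambda/\delta=O(\delta^{-1/(2-2\theta)})$ throughout, so there are $O(\log(1/\delta))$ stages.

Let

$$E_\Lambda(x)=\min_sP_\Lambda(x,s)-\inf f=f(x)-\inf f+\tfrac\Lambda2[g(x)]_+.$$

Initially $E_1\le\Delta$. A stage raises $E_\Lambda$ by at most $\delta/50$, and doubling $\Lambda$ then adds $\Lambda g(x)/2$. In the $O(1)$ stages with $\Lambda\le3\mu L$, this addition at most doubles $E_\Lambda$. In later stages, (8) bounds the additions by a convergent geometric series. Thus $E_\Lambda=O(1)$ throughout.

Each inner problem therefore has $\Delta_h=O(1/\Lambda)$ and tolerances of order $(\epsilon,\delta)/\Lambda$. For $\theta=1/2$ we have $\Lambda=O(1)$, which proves (I) and (II). For general $\theta$ and $\delta=\epsilon$, a stage costs $O(\epsilon^{-1}(\Lambda/\epsilon)^{e-1})$, with logarithmic factors in the randomized case. Summing over the stages proves the last claim. ∎

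### A.5 Three hard families

Fix $c=10^{-8}$, $\eta\in(0,c]$, $D\ge1$, and an even $m\ge128$. Below, $C$ denotes an absolute constant. Call $h_1,\dots,h_m$ *admissible* if their gradients are $C$-Lipschitz and

$$|h_i-h_j|\le C,\qquad\|\nabla h_j\|\le C\sqrt D,\qquad h_j\ge-CD,\qquad h_j(0)\le C.$$

The bound on $h_i-h_j$ is what later allows us to interpolate the family smoothly over the index set.

**Proposition A.6.** *In sufficiently high dimension, finding a $(c\eta,c)$-stationary point of an admissible family requires:*

**(I)** *$\Omega(mD/\eta^2)$ queries for deterministic algorithms;*

**(II)** *$\Omega(mD/\eta)$ queries for randomized algorithms with success probability at least $1/4$;*

**(III)** *$\Omega(\sqrt m\,D/\eta^2)$ queries for such randomized algorithms, if $m\le1/\eta$.*

We use chains and random rotations as in [9], with gates that depend on the tail of the chain as in [18]. The adversary in (I) follows the pattern of [15], and the random assignment in (II) follows [14]. The rate in (III) is the analogue of [17]. The additional task here is to exclude every possible weight vector $\omega$ while keeping $h_i-h_j$ bounded.

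**The chain.** Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\chi'\le3/2$ and $\chi'^2\le12\chi$.

Define $q$ by $q(0)=0$ and $q'(s)=\chi(s-5)-\chi(|s|-1)$. Thus $q\ge-5$ and $-1\le q'\le0$. Moreover, $q=0$ on $[-1,1]$, and $q'=-1$ on $(-\infty,-2]\cup[2,5]$. For $z\in\mathbb R^T$, put $z_0=5$ and

$$Q(z)=\sum_{t=1}^Tq(z_t),\qquad\gamma_t(z)=\chi(z_{t-1}-4)-\sum_{s\ge t}\chi(z_s-2)\qquad(1\le t\le T).$$

If the gate $\gamma_t$ is positive, then $z_{t-1}>4$ and $z_s<3$ for all $s\ge t$. Hence at most one gate is positive at any point. Where $\gamma_t>0$, we have $\|\nabla\gamma_t\|^2\le9/4+12$. Each $\nabla\gamma_t$ is 6-Lipschitz.

If $z_T\le4$, the *frontier* is the least $t\ge1$ such that $z_s\le4$ for all $s\ge t$. Then $z_{t-1}>4$, and all gates other than $\gamma_t$ are nonpositive.

**Lemma A.7.** *Let $z_T\le4$, and let $t$ be the frontier. Suppose $0\le\kappa\le c$, $B\ge0$, $-\frac14\le A\le\frac14+4B$, and*

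$$\|\nabla Q(z)+A\nabla\gamma_t(z)-B\operatorname{sech}^2(z_t)\,e_t+\kappa z\|\le c,\tag{9}$$

*where $e_t$ is the $t$-th unit vector. Then $\gamma_t(z)=1$ and $B\le50c$.*

*Proof.* If $s\ge t$ and $|z_s|\ge2$, coordinate $s$ of the vector in (9) is at most $-1+\frac38+4c<-c$. So $|z_s|<2$ for all $s\ge t$. Coordinate $t$ now gives $B\operatorname{sech}^2(2)\le3c$. Hence $B\le50c$ and $A\le1/2$.

If $t>1$ and $z_{t-1}\le5$, coordinate $t-1$ is at most $-1+\frac34+5c<-c$. Therefore $z_{t-1}\ge5$ and $\gamma_t=1$. ∎

**Family I.** Let $T=\lceil D/\eta^2\rceil$. Take signs $\xi_{tj}=\pm1$ with $\sum_j\xi_{tj}=0$ for every $t$. The variable is $x=(\eta z,u)$ with $z,u\in\mathbb R^T$, and

$$\begin{aligned}h_j={}&\eta^2Q(z)+\frac{\eta^2}{24}\sum_t[\gamma_t]_+^2\Big(\xi_{tj}\tanh\frac{u_t}\eta-(1+\xi_{tj})\tanh z_t\Big)\\&+\chi(3-\|u\|)\sum_t\xi_{tj}u_t|u_t|+25\int_0^{\|u\|}\chi(s-1)\,ds.\end{aligned}$$

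Only components with $\xi_{tj}=1$ push $z_t$ forward. The variable $u_t$ prevents a certificate from ignoring them.

**Family II.** Let $T=\lceil D/\eta\rceil$, and take labels $j_1,\dots,j_T\in\{1,\dots,m\}$. The variable is $x=z$, and

$$h_j=\eta Q(z)+\sum_{t:\,j_t=j}\big[\gamma_t-\tfrac14(1+\tanh z_t)\big]_+^2.$$

**Family III.** Assume $m\le1/\eta$. Let $r=\eta\sqrt m$, $\alpha=10^{-3}$ and $T=\lceil D/(\eta r)\rceil$, and note that $r^2\le c$. The variables are $x=(rz,ru_1,\dots,ru_T)$ and $v$, where $u_t,v\in\mathbb R^m$. Define

$$\mathcal B(u_t)=\Big(1+\sum_j\big[|u_{tj}|-3/\sqrt m\big]_+^2\Big)^{1/2}-1,\qquad\mathcal S(u_t)=\chi\Big(\frac4m\sum_j\chi(\sqrt m\,u_{tj}-1)-2\Big),$$

$$\begin{aligned}h_j={}&\eta r\Big(Q(z)+\sum_t\mathcal B(u_t)-\alpha^2\sum_t[\gamma_t]_+^2\,\mathcal S(u_t)\tanh z_t\Big)\\&+\frac1m\sum_i\log\cosh v_i+\tanh\Big(v_j-\alpha r^2\sum_t[\gamma_t]_+^2\tanh u_{tj}\Big).\end{aligned}$$

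Here $z_t$ is pushed only after more than half of the block $u_t$ has moved. The variable $v$ forces a certificate to use every component.

**Admissibility.** Each gated sum has at most one nonzero term at any point. The functions $\mathcal B$ and $\mathcal S$ have bounded, Lipschitz gradients with absolute constants, and $|\partial_j\mathcal S|\le9/\sqrt m$. With the stated scalings, every $h_j$ is therefore $C^1$ with $C$-Lipschitz gradient, and every term that depends on $j$ is bounded.

The terms containing $Q$ and $\mathcal B$ have gradient norm $O(\eta\sqrt T)=O(\sqrt D)$ and are at least $-CD$. The other terms have bounded gradients and are at least $-C$. Finally, $h_j(0)\le1$. So all three families are admissible.

**Lemma A.8.** *In each family, if $z_T\le4$, there is no $\omega$ with*

$$\|\nabla h_\omega+\kappa_0x\|\le c\eta\qquad\text{and}\qquad h-h_\omega\le c.$$

*Here $\kappa_0=0$ in Family I, and $\kappa_0\in[0,c\eta]$ is arbitrary in Families II and III. The term $\kappa_0x$ has no $v$-component.*

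*Proof.* Suppose such an $\omega$ exists, and let $t$ be the frontier. In each family, the block of the gradient condition corresponding to $z$, divided by $\eta$, has the form (9) with some $\kappa\in[0,c]$.

**Family I.** Let $b_s=\sum_j\omega_j\xi_{sj}$. Here $|A|\le1/4$ and $B=[\gamma_t]_+^2(1+b_t)/24$. Lemma A.7 gives $\gamma_t=1$ and $b_t\le-1/2$.

If $\|u\|\ge2$, the radial derivative of $h_\omega$ in $u$ is at least $25-\frac32\cdot9-6-\eta/24>1$. So $\|u\|<2$, and

$$\partial_{u_s}h_\omega=2b_s|u_s|+ku_s+\mathbf 1_{s=t}\,\frac{\eta b_t}{24}\operatorname{sech}^2\frac{u_t}\eta,$$

where $k=25\chi(\|u\|-1)/\|u\|$ for $\|u\|>1$ and $k=0$ otherwise.

Put $P=\sum_sb_su_s|u_s|$. The signs are balanced and $h_\omega\ge\frac1m\sum_jh_j-c$, so $P\ge-c-\eta^2/12$. Taking the inner product of $\nabla_uh_\omega$ with $u$ gives

$$k\|u\|^2\le-2P+\eta/12+2c\eta\le3c.$$

Thus $k\le3c$. It follows that

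$$\partial_{u_t}h_\omega\le-\frac{|u_t|}2-\frac\eta{48}\operatorname{sech}^2\frac{u_t}\eta\le-\frac\eta{200},$$

a contradiction.

**Family II.** Let $b=[\gamma_t-\frac14(1+\tanh z_t)]_+$. Here $A=2\omega_{j_t}b/\eta$ and $B=A/4$. Lemma A.7 gives $b\ge1/2$ and $\omega_{j_t}\le200c\eta<1/2$. But $h_{j_t}$ exceeds every other component by $b^2\ge1/4$. Hence $h-h_\omega\ge1/8$, a contradiction.

**Family III.** Let $\omega_j'$ be $\omega_j$ times $\operatorname{sech}^2$ of the argument of the last $\tanh$ term in $h_j$. That argument is within $c$ of $v_j$. Put $p_j=-\tanh v_j$. The derivative in $v_j$ and $m\eta\le1$ give

$$|m\omega_j'-p_j|\le c,\qquad\text{while}\qquad\omega_j'\ge\omega_j(1-p_j^2-c).$$

In particular $p_j\ge-c$, and $\omega_j\ge1/(2m)$ forces $p_j>0.4$. The indices with $\omega_j\ge1/(2m)$ carry at least half of the weight. The condition on values gives $\sum_j\omega_j(p_j-\min_ip_i)\le3c$. Therefore $\min_ip_i\ge0.4-6c$, and

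$$1/3\le m\omega_j'\le2\quad\text{for all }j.$$

The block of the gradient condition corresponding to $u_t$, divided by $\eta$, says that the vector

$$\nabla\mathcal B(u_t)+\kappa u_t-[\gamma_t]_+^2\Big(\alpha^2\tanh(z_t)\nabla\mathcal S(u_t)+\alpha\sqrt m\,\big(\omega_j'\operatorname{sech}^2u_{tj}\big)_j\Big)\tag{10}$$

has norm at most $c$. Since $\langle\nabla\mathcal B(u_t),u_t\rangle\ge0$, we obtain $\|\nabla\mathcal B(u_t)\|\le c+9\alpha^2+2\alpha<1/2$. So $u_t$ is within distance 1 of the cube $[-3/\sqrt m,3/\sqrt m]^m$, and $\|u_t\|\le4$.

In (9) we now have $B=\alpha^2[\gamma_t]_+^2\mathcal S(u_t)$ and

$$|A|\le2\Big(\alpha^2+\alpha\sqrt m\sum_j\omega_j'|u_{tj}|\Big)\le2(\alpha^2+8\alpha)\le\tfrac14.$$

Lemma A.7 gives $\gamma_t=1$ and $\mathcal S(u_t)\le50c/\alpha^2<1$. Hence more than $m/4$ coordinates of $u_t$ are below $2/\sqrt m$. At most 16 are below $-1$, so at least $m/8$ lie in $[-1,2/\sqrt m)$. Each corresponding coordinate of (10) is at most

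$$\frac{2c+9\alpha^2-0.13\alpha}{\sqrt m}\le-\frac\alpha{10\sqrt m}.$$

Thus (10) has norm at least $\alpha/(10\sqrt8)>c$, a contradiction. ∎

### A.6 Proof of Proposition A.6

**Part (I).** Use the functions $X\mapsto h_j(U^\top X)$ of Family I, where $U\in\mathbb R^{n\times2T}$ has orthonormal columns and $n>(m+2)T$. Divide the first $mT/2$ queries into $T$ rounds of $m/2$ queries.

At the start of round $t$, choose the column for $u_t$ and, if $t>1$, the column for $z_{t-1}$. Make them orthogonal to all earlier columns and query points. Set $\xi_{tj}=-1$ for each index $j$ queried in round $t$, and complete the signs to a balanced vector when the round ends. Answer each query with all unassigned coordinates set to zero.

At such a query, the gates after $\gamma_t$ are nonpositive and $1+\xi_{tj}=0$. The answer therefore does not depend on later signs, and its gradient vanishes in the unassigned coordinates. So all answers agree with the final instance.

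Finally, choose the column for $z_T$ orthogonal to all other columns, all queries, and the output. The output has $z_T=0$, so it is not stationary by Lemma A.8.

**Parts (II) and (III).** Let $G=C\sqrt D\ge1$ bound the gradients. Set $\rho=6G/(c\eta)$ and $\Pi(X)=\chi(3-\|X\|/\rho)X$. Let $N$ be the dimension of $x$, and let $U\in\mathbb R^{n\times N}$ be a uniformly random matrix with orthonormal columns. Define

$$\hat h_j(X,v)=h_j(U^\top\Pi(X),v)+6G\int_0^{\|X\|}\chi(s/\rho-1)\,ds.$$

In Family II, omit $v$ and choose the labels independently and uniformly.

We have $\|\Pi\|\le3\rho$. The Jacobian of $\Pi$ has norm at most 5 and is $O(1/\rho)$-Lipschitz. Hence the new family is admissible.

If $\|X\|\ge2\rho$, then $\|\nabla\hat h_\omega\|\ge G$ for every $\omega$. If $\|X\|<2\rho$, then $\Pi$ is locally the identity, and the added term has gradient $\kappa_0X$ with $0\le\kappa_0\le c\eta$. Multiplying the gradient in $X$ by $U^\top$ and applying Lemma A.8 shows that every stationary point has $z_T>4$, where $x=U^\top\Pi(X)$.

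We expose the coordinates of $x$, with their columns of $U$, in rounds $t=1,\dots,T$.

- In Family II, round $t$ ends at its first query with index $j_t$. That query exposes $z_t$.
- In Family III, each round has $m/2$ queries. A query with index $j$ in round $t$ exposes $u_{tj}$. After the round, expose the rest of $u_t$ and, if $t<T$, also $z_t$.

Call a query *regular* if all coordinates of $x$ that were unexposed before it have absolute value less than $\eta$. At a regular query in round $t$, the functions $Q$, $\mathcal B$ and the gates are locally constant in those coordinates. The gates after $\gamma_t$ are nonpositive. In Family III we also have $\mathcal S(u_t)=0$ locally.

Near a regular query, $h_j$ thus equals a reduced function of only $v$ and the coordinates exposed up to and including that query. In Family II, this function involves the labels only through $j_1,\dots,j_{t-1}$ and whether $j=j_t$.

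Consider the simulated game that always answers using these reduced functions. Conditionally on its history, each unexposed column is uniform on the unit sphere of the orthogonal complement of the exposed columns. By Chebyshev's inequality, a query is irregular with probability at most $9N\rho^2/(\eta^2(n-N))$. Treat the output as one more query point. For large $n$, with probability at least $0.99$ all the points considered below are regular, and then the real and simulated games agree.

In Family III, $z_T$ remains unexposed through $mT/2$ queries.

In Family II, each round lasts more than $m/2$ queries with conditional probability at least $1/2$. Exposing $z_T$ within $mT/8$ queries requires that at most $T/4$ rounds be this long. By Hoeffding's inequality, this has probability at most $e^{-T/8}<0.01$.

Within these budgets, the success probability is therefore at most $0.02$. Substituting the values of $T$ proves (II) and (III). ∎

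### A.7 Proof of Theorem 4.2

Let $C'\ge1$ be a sufficiently large constant depending on $\ell$. Let $k$ be the largest odd integer such that $\zeta=1/k\ge2C'\sqrt\delta/c^2$. Set

$$m=(k+1)^\ell,\qquad D=\zeta^{-2},\qquad\eta=\frac{2C'\epsilon}{c\zeta}\le\frac{c\epsilon}{\sqrt\delta}\le c.$$

For small $\epsilon$, the number $m$ is even and at least 128, and $\zeta=\Theta(\sqrt\delta)$. If $\ell=1$ and $\delta=\epsilon$, then $m\eta\le2c\sqrt\epsilon/\zeta\le1$.

**Interpolation over the index set.** Index an admissible family by $j\in\{0,\dots,k\}^\ell$, and put

$$b_j(w)=\prod_{i=1}^\ell\chi\big(1-|w_i/\zeta-j_i|\big),\qquad H(x,w)=\frac{\zeta^2}{C'}\sum_jb_j(w)\,h_j(x/\zeta).$$

Since $\chi(s)+\chi(1-s)=1$, the $b_j$ form a partition of unity on $[0,1]^\ell$, with $b_j(\zeta j)=1$. Their gradients are $O(1/\zeta)$ and $O(1/\zeta^2)$-Lipschitz. At any $w$, at most $2^\ell$ of them have a nonzero value or gradient. One oracle call to $H$ can thus be simulated by $2^\ell$ queries.

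Write the sum in $H$ as $h_1+\sum_jb_j(h_j-h_1)$. Each difference is bounded and has a Lipschitz gradient, so its gradient is bounded too. For large $C'$, it follows that $\nabla H$ is jointly 1-Lipschitz, $\|\nabla_xH\|\le1$, $H\ge-1$, and $H(0,\cdot)\le1$.

We also have $\max_wH(x,w)=\zeta^2h(x/\zeta)/C'$. A mixture $\nu$ corresponds to the simplex weights $\omega_j=\int b_j\,d\nu$. Hence the conditions

$$\|\nabla H_\nu(x)\|\le2\epsilon,\qquad\max_wH(x,w)-H_\nu(x)\le2\delta\tag{11}$$

imply that $x/\zeta$ is $(c\eta,c)$-stationary.

**The two subclasses.** For the first, take $\phi=H$ and $\psi\equiv-1$. Every $(\epsilon,\delta)$-KKT point satisfies (11), and Assumption 2.2 is vacuous.

For the second, use the decision variable $(x,s)$ and take

$$\phi=\int_0^s\chi(r+3)\,dr,\qquad\psi=H(x,w)-s.$$

Every mixture has $\|\nabla\psi_\nu\|\ge1$, so Assumption 2.2 holds with $\mu=1$. At an $(\epsilon,\delta)$-KKT point, approximate feasibility gives $s\ge-2$, where $\partial_s\phi=1$. Thus $|1-\lambda|\le\epsilon$, so $\lambda\ge1/2$ and (11) holds. Both instances satisfy Assumption 2.1 with $L=2$ and $\Delta=4$.

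**Counting.** We have $m=\Theta(\delta^{-\ell/2})$, $D=\Theta(1/\delta)$ and $\eta=\Theta(\epsilon/\sqrt\delta)$. Therefore

$$mD/\eta^2=\Theta(\epsilon^{-2}\delta^{-\ell/2}),\qquad mD/\eta=\Theta(\epsilon^{-1}\delta^{-(\ell+1)/2}).$$

For $\ell=1$ and $\delta=\epsilon$, also $\sqrt m\,D/\eta^2=\Theta(\epsilon^{-9/4})$.

By Markov's inequality, an algorithm with success probability at least $1/2$ still succeeds with probability at least $1/4$ when stopped at four times its worst-case expected cost. Proposition A.6 now gives all the claimed bounds. ∎
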